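\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\PW}{\mathcal{P}_W}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title[Uniqueness for jump processes of mean-field type]{A sharp uniqueness criterion for jump processes of mean-field type}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60J27, 60G55, 60K35, 93E20}
\keywords{Mean-field, nonlinear Markov chain, weighted total variation, non-uniqueness, optimal control}

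\begin{abstract}
We study jump processes on the nonnegative integers whose intensities depend on the past of the path and on the marginal law. The intensities satisfy Lyapunov conditions and are locally Lipschitz in the law for a weighted total variation norm, with constants that may grow polynomially with the state. They need not be bounded below or regular in the state. We prove existence for every initial law of finite norm. Among solutions of bounded norm, we prove uniqueness when an explicit series, built from the initial law and the weights, diverges. For a suitable Lyapunov function of linear growth the criterion is exact: whenever the series converges, some path-dependent intensities in the same class admit two solutions. If the law acts on linearly growing intensities through a Lipschitz factor bounded above and away from zero, a moment of order $3/2$ gives uniqueness, and no smaller order does. As an application, we obtain optimal controls for bounded continuous costs under Roxin's convexity condition.
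\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A jump process of mean-field type describes one individual in a large population. It moves on $I=\{0,1,2,\dots\}$ with intensities that depend on its own past and on its current marginal law. Since that law is part of the unknown, existence and uniqueness amount to a fixed point problem.

Classical well-posedness results are due to Oelschl\"ager \cite{Oel84}, Feng and Zheng \cite{FZ92} and Graham \cite{Gra92}; see also \cite{Kol10}. Choutri, Djehiche and Tembine \cite[Theorem 3.6]{CDT19} allow unbounded, path-dependent intensities, and base their control problems and games on this theorem. They assume that the intensities are bounded below and Lipschitz in total variation with a bounded constant, and that the initial law has an exponential moment. This excludes a birth rate such as $\alpha_i(1+E[x(t)])$ with $\alpha_i$ of order $i$. The mean is not continuous in total variation, and the sensitivity $\alpha_i$ is unbounded.

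Two methods are commonly used for unbounded coefficients. The first is coupling, which needs regularity in the state. Wang and Zhao \cite{WZ25} treat birth and death processes with a finite mean under a monotonicity condition, and Erny \cite{Ern21} treats locally Lipschitz coefficients under exponential moments. The second is a Gronwall estimate in a weighted $\ell^1$ norm. It needs no regularity in the state, but for linearly growing rates it uses a second moment; see \cite{BCP86,Nor99} and, for a recent uniqueness result with second moments, \cite{KM26}. Examples of non-uniqueness for other nonlinear equations are given in \cite{Sch87,Nor99,ElJ26}. To our knowledge, these works leave open which initial laws guarantee uniqueness when there is no regularity in the state.

We answer this question. We measure laws in a total variation norm with weight $W$, and we impose Lyapunov conditions in terms of a function $V$. The sensitivity of the intensities to the law is described by two more weights: a Lipschitz constant $K$ in the $\ell^1$ sense and a Lipschitz constant $H$ in the Hellinger sense. The weights are nondecreasing functions of $V$ of at most polynomial growth, except that $H\equiv\infty$ is allowed. For an initial law $\xi$ with $\sum_i\xi(i)W_i<\infty$, let $\tau_k$ be the least $\tau$ such that
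\[
\sum_i\xi(i)\,W_i\min\{2^k,\ \tau K_i,\ \sqrt\tau\,H_i\}\ge1 .
\]
Informally, $\tau_k$ is the time that a discrepancy of size $2^{-k}$ between two solutions needs to double. Theorem \ref{main} states that a solution exists, and that it is unique among solutions of bounded norm if
\[
\sum_k\tau_k=\infty .
\]
Theorem \ref{converse} is the converse. For \emph{every} initial law for which the series converges, there are path-dependent intensities in the same class with two solutions. The converse holds for all weights if $V(i)=1+\lfloor i/4\rfloor$, and under a linear growth restriction if $V(i)=1+i$.

The case $W=K=1$ gives the existence and uniqueness statement of \cite[Theorem 3.6]{CDT19} with no lower bound on the intensities and no moment assumption. That case alone also follows from a standard coupling; the new content concerns unbounded weights. For instance, suppose that the law modulates linearly growing intensities by a Lipschitz factor bounded above and away from zero. Then the second moment can be replaced by a moment of order $3/2$ (Corollary \ref{threehalves}). This order is optimal even for time-homogeneous birth and death chains that interact through their mean (Theorem \ref{bd}). The results that exploit monotonicity in the state are complementary to ours, and neither kind contains the other.

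As in \cite{CDT19}, we compare likelihoods. Weighted total variation norms are used in a similar spirit for diffusions in \cite{MRS15,MS19}. Our basic estimate is a weighted form of the classical bounds on the variation distance by compensators and by Hellinger processes \cite[Chapter V]{JS03}. We apply both bounds separately for each starting point and keep the smaller one. The counterexamples show that nothing essential is lost in doing so. In them a perturbation comes down from infinity in finite time, a mechanism that also underlies the example of Norris \cite{Nor99}.

Section 2 contains preliminaries. Section 3 proves existence and uniqueness, and Section 4 proves sharpness. In Section 5 we show that optimal controls exist under Roxin's condition, for bounded continuous costs, when the intensities depend on the law. In \cite[Section 4.1]{CDT19} this condition is used only for intensities that do not. We do not treat games.

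\section{Preliminaries}

Fix $T>0$. Let $\Omega$ be the set of right-continuous paths $w:[0,T]\to I$ with finitely many jumps, $x$ the coordinate process and $(\F_t)$ its filtration. Let $N_j(t)$ be the number of jumps into $j$ during $(0,t]$, and $N=\sum_jN_j$. A path is described by its successive states $i_0,\dots,i_n$ and its jump times $t_1<\dots<t_n$. Counting measure on the states and Lebesgue measure on the times define a $\sigma$-finite measure $\mm$ on $\Omega$. We set $0/0=0$, and the value of the constant $C$ may vary.

\subsection{Jump processes}
An \emph{intensity} is a family $\lambda=(\lambda_j(t,w))_{j\in I}$ of nonnegative predictable processes with $\lambda_j(t,w)=0$ for $j=w(t^-)$. A probability measure has intensity $\lambda$ if
\[
E\int_0^T\varphi\,dN_j=E\int_0^T\varphi\,\lambda_j\,dt
\]
for all $j$ and all predictable $\varphi\ge0$. We use the following standard facts \cite{Jac75}. For each intensity and each initial law, there is exactly one law of a possibly explosive jump process with these data. If the process starts from $i$, this law is denoted by $P_i$. Its restriction to $\Omega$ has the $\mm$-density
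\begin{equation}\label{density}
L(w)=\one_{\{i_0=i\}}\prod_{k=1}^n\lambda_{i_k}(t_k,w)\,\exp\Big(-\int_0^T\sum_j\lambda_j(t,w)\,dt\Big).
\end{equation}

Fix $q>0$ and a function $V:I\to[1,\infty)$ with $V(i)\to\infty$. Fix also one of the two processes
\[
Z_t=V(x(t))\qquad\text{or}\qquad Z_t=\max_{s\le t}V(x(s)).
\]
Let $Z_t^j$ be the value that $Z_t$ takes if $x$ jumps to $j$ at time $t$. It equals $V(j)$ in the first case and $V(j)\vee Z_{t^-}$ in the second. Put $\sigma_n=\inf\{t:Z_t>n\}$. We call an intensity \emph{regular}, with constants $c\ge0$ and $(\Lambda_n)$, if for all $(t,w)$ and $n$,
\begin{equation}\label{regular}
\sum_j\lambda_j\le\Lambda_n\ \text{ on }\{Z_{t^-}\le n\},\qquad
\sum_j\big((Z^j_t)^q-Z_{t^-}^q\big)\lambda_j\le cZ_{t^-}^q .
\end{equation}

A \emph{weight} is a nondecreasing function $W:[1,\infty)\to[1,\infty)$ such that $W(y)/y^{q/2}$ is nonincreasing. Examples are the powers $y^a$ with $0\le a\le q/2$. We write $W_i=W(V(i))$.

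\begin{lemma}\label{moments}
Let $\lambda$ be regular and put $\kappa=1+e^{cT}$. Then there is no explosion, and
\begin{equation}\label{exit}
P_i(\sigma_n\le T)\le e^{cT}V(i)^qn^{-q}.
\end{equation}
If $\phi$ is a weight or a product of two weights, and $\sigma\le t$ is a stopping time, then
\begin{equation}\label{cond}
E_i[\phi(Z_t)\mid\F_\sigma]\le\kappa\,\phi(Z_\sigma).
\end{equation}
\end{lemma}

\begin{proof}
Up to time $\sigma_n$ the total intensity is at most $\Lambda_n$, so there are finitely many jumps. On the same interval, $\sum_j(Z_t^j)^q\lambda_j\le(c+\Lambda_n)n^q$. We may therefore compensate the jumps of $Z^q$, and \eqref{regular} shows that $e^{-c(t\wedge\sigma_n)}Z^q_{t\wedge\sigma_n}$ is a supermartingale. This gives \eqref{exit} and excludes explosion. By Fatou's lemma, $e^{-ct}Z_t^q$ is a supermartingale. Finally, $\phi(y)\le\phi(v)(1+(y/v)^q)$ for all $y,v\ge1$, so optional stopping gives \eqref{cond}.
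\end{proof}

\subsection{Probability measures on $I$}
Fix a weight $W$. Let $\ell^1_W$ be the Banach space of signed measures on $I$ with finite norm
\[
\|\mu\|_W=\sum_iW_i|\mu(i)|,
\]
and let $\PW$ be the closed subset of probability measures. For $W=1$ this is the total variation norm. For $W_i=1+i$ the associated distance dominates the Wasserstein distance of order one. For a law $P$ on $\Omega$, write $P(t)=P\circ x(t)^{-1}$.

\begin{lemma}\label{compact}
Fix $\xi\in\PW$, $c$ and $(\Lambda_n)$. Consider the laws $P$ with initial law $\xi$ whose intensity is regular with these constants. Their flows $t\mapsto P(t)$ form a relatively compact subset of $C([0,T],\ell^1_W)$.
\end{lemma}

\begin{proof}
By \eqref{cond} and the Cauchy--Schwarz inequality, $E_i[W(Z_t)\one_A]\le\kappa W_iP_i(A)^{1/2}$ for every event $A$. Put
\[
\eta_n=\kappa\sum_i\xi(i)W_i\min\{1,e^{cT}V(i)^qn^{-q}\}^{1/2}.
\]
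Then $\eta_n\to0$ by dominated convergence. We also have $P_i(x(s)\ne x(t))\le P_i(\sigma_n\le T)+\Lambda_n|t-s|$. With \eqref{exit}, this gives
\[
\sum_{j:\,V(j)>n}W_jP(x(t)=j)\le\eta_n,\qquad
\|P(t)-P(s)\|_W\le2\eta_n+2\kappa\|\xi\|_W(\Lambda_n|t-s|)^{1/2}.
\]
The sets $\{V\le n\}$ are finite, so the Arzel\`a--Ascoli theorem applies.
\end{proof}

\section{Jump processes of mean-field type}

Let $K$ be a weight, and let $H$ be a weight or $H\equiv\infty$. For each $\mu\in\PW$ let $\lambda(\mu)=(\lambda_j(t,w,\mu))_j$ be an intensity. We make the following assumptions, in which the inequalities hold for all $(t,w)$.
\begin{itemize}
\item[(H1)] For each $R$, the intensities $\lambda(\mu)$ with $\|\mu\|_W\le R$ are regular with common constants.
\item[(H2)] For each $R$ there is $C_R$ such that, if $\|\mu\|_W,\|\nu\|_W\le R$, then
\begin{equation}\label{lip1}
\sum_j\Big(1+\frac{W(Z^j_t)}{W(Z_{t^-})}\Big)|\lambda_j(\mu)-\lambda_j(\nu)|\le C_RK(Z_{t^-})\|\mu-\nu\|_W
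\end{equation}
and, unless $H\equiv\infty$,
\begin{equation}\label{lip2}
\Big(\sum_j\frac{|\lambda_j(\mu)-\lambda_j(\nu)|^2}{\lambda_j(\mu)+\lambda_j(\nu)}\Big)^{1/2}\le C_RH(Z_{t^-})\|\mu-\nu\|_W .
\end{equation}
\item[(H3)] There is $C_0\ge0$ such that, for all $\mu\in\PW$,
\[
\sum_j\big(W(Z^j_t)-W(Z_{t^-})\big)\lambda_j(\mu)\le C_0\big(W(Z_{t^-})+\|\mu\|_W\big).
\]
\end{itemize}
When $H\equiv\infty$, the terms containing $H$ are dropped from all minima below. By \eqref{lip1}, each $\lambda_j$ is continuous in $\mu$. Hence $\lambda(t,w,\mu_t)$ is an intensity for every Borel flow $(\mu_t)$ in $\PW$.

Let $\xi\in\PW$. A \emph{solution} is a law $P$ on $\Omega$ with $P(0)=\xi$ and $\sup_t\|P(t)\|_W<\infty$ that has intensity $\lambda(t,x,P(t))$. Define
\begin{equation}\label{Phi}
\Phi(y,\tau)=\sum_i\xi(i)W_i\min\{y,\ \tau K_i,\ \sqrt\tau\,H_i\},\qquad
\tau_k=\min\{\tau\ge0:\Phi(2^k,\tau)\ge1\}
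\end{equation}
for $k\ge0$. The function $\Phi$ is continuous and nondecreasing in each variable, with $\Phi(y,0)=0$ and $\Phi(1,1)\ge1$. Thus $0<\tau_{k+1}\le\tau_k\le1$. Our criterion is
\begin{equation}\label{test}
\sum_{k\ge0}\tau_k=\infty .
\end{equation}
We shall use the scaling inequality
\begin{equation}\label{scaling}
A\,\Phi(y,\tau)\le\Phi(Ay,A^2\tau),\qquad A\ge1 .
\end{equation}
It shows, in particular, that \eqref{test} is unchanged when $W_i$, $K_i$ and $H_i$ are replaced by comparable sequences.

\begin{remark}\label{rem}
\begin{enumerate}
\item If $M:=\sum_i\xi(i)W_i\min\{K_i,H_i\}<\infty$, then $\Phi(y,\tau)\le M\sqrt\tau$ for $\tau\le1$. Hence $\tau_k\ge M^{-2}$, and \eqref{test} holds.
\item Suppose that \eqref{lip1} holds with $K(y)=y^b$. Suppose also that each $\lambda_j(t,w,\cdot)$ is either constant or bounded below by $Z_{t^-}^{e}$, where $0\le e\le2b$. Then \eqref{lip2} holds with $H(y)=y^{b-e/2}$.
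\end{enumerate}
\end{remark}

\begin{example}
Let $V(i)=1+i$, $q=2$, $W(y)=K(y)=y$ and $\gamma>-1$.

If $H\equiv\infty$ and $\xi(i)\asymp i^{-3}(\log i)^\gamma$, the main contribution to $\Phi(2^k,\tau)$ comes from $i\le2^k/\tau$. When $\tau$ is of the order of a negative power of $k$, it is of order $\tau k^{\gamma+1}$. So $\tau_k\asymp k^{-\gamma-1}$, and \eqref{test} holds exactly when $\gamma\le0$.

If $H(y)=\sqrt y$ and $\xi(i)\asymp i^{-5/2}(\log i)^\gamma$, the main contribution for such $\tau$ comes from $1/\tau\le i\le4^k/\tau$ and is of order $\sqrt\tau\,k^{\gamma+1}$. So $\tau_k\asymp k^{-2\gamma-2}$, and \eqref{test} holds exactly when $\gamma\le-1/2$.

In both cases the quantity $M$ of Remark \ref{rem} is infinite.
\end{example}

The main estimate compares two processes with the same starting point.

\begin{proposition}\label{key}
Let $\lambda^0,\lambda^1$ be regular with the same constants, and put $\Delta_j=\lambda^1_j-\lambda^0_j$. Suppose that, for a bounded Borel function $\varepsilon:[0,T]\to[0,\infty)$,
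\[
\sum_j\Big(1+\frac{W(Z^j_t)}{W(Z_{t^-})}\Big)|\Delta_j|\le K(Z_{t^-})\varepsilon(t),\qquad
\sum_j\frac{\Delta_j^2}{\lambda^0_j+\lambda^1_j}\le H(Z_{t^-})^2\varepsilon(t)^2,
\]
the second condition being void if $H\equiv\infty$. Then the corresponding laws satisfy, for all $i$ and $t$,
\begin{equation}\label{keyeq}
\|P^1_i(t)-P^0_i(t)\|_W\le2\kappa^2\,W_i\min\Big\{1,\ K_i\int_0^t\varepsilon\,ds,\ H_i\Big(\int_0^t\varepsilon^2ds\Big)^{1/2}\Big\}.
\end{equation}
\end{proposition}

\begin{proof}
By restricting the horizon we may take $t=T$. The bound $2\kappa W_i$ follows from \eqref{cond}.

For $0<\theta<1$ put $\lambda^\theta=(1-\theta)\lambda^0+\theta\lambda^1$. This intensity is regular with the same constants. Let $L^\theta$ be its density \eqref{density}, and put $\bar\theta=\min\{\theta,1-\theta\}$. The processes $h_j=\Delta_j/\lambda_j^\theta$ satisfy $|h_j|\le1/\bar\theta$ and $h_j\lambda_j^\theta=\Delta_j$. Define
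\[
S^\theta_t=\sum_j\int_0^th_j\,dN_j-\int_0^t\sum_j\Delta_j\,ds .
\]
For a fixed path, $L^\theta$ is a polynomial in $\theta$ times the exponential of an affine function of $\theta$. If it vanishes at one point of $(0,1)$, it vanishes identically. Hence $\partial_\theta L^\theta=S_T^\theta L^\theta$ on $(0,1)$, and Tonelli's theorem gives
\begin{equation}\label{score}
\|P^1_i(T)-P^0_i(T)\|_W\le\int W(Z_T)|L^1-L^0|\,d\mm\le\int_0^1E_i^\theta\big[W(Z_T)|S_T^\theta|\big]\,d\theta .
\end{equation}
We estimate the last expectation in two ways.

First, bound $|S^\theta_T|$ by $\sum_j\int|h_j|\,dN_j+\int\sum_j|\Delta_j|\,ds$. Apply \eqref{cond} at each jump time in the first term, and at time $s$ in the second. This yields
\begin{align*}
E_i^\theta\big[W(Z_T)|S_T^\theta|\big]
&\le\kappa E_i^\theta\Big[\sum_j\int_0^TW(Z^j_s)|h_j|\,dN_j+\int_0^TW(Z_s)\sum_j|\Delta_j|\,ds\Big]\\
&=\kappa E_i^\theta\int_0^T\sum_j\big(W(Z_s^j)+W(Z_s)\big)|\Delta_j|\,ds\\
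&\le\kappa\int_0^TE_i^\theta[W(Z_s)K(Z_s)]\,\varepsilon(s)\,ds
\le\kappa^2W_iK_i\int_0^T\varepsilon\,ds .
\end{align*}

Second, suppose that $H$ is a weight. Under $P_i^\theta$, the process $S^\theta$ is a locally square integrable martingale with
\[
\langle S^\theta\rangle_T=\int_0^T\sum_j\frac{\Delta_j^2}{\lambda_j^\theta}\,ds\le\frac1{\bar\theta}\int_0^TH(Z_s)^2\varepsilon(s)^2\,ds .
\]
The Cauchy--Schwarz inequality and \eqref{cond} give
\[
E_i^\theta\big[W(Z_T)|S_T^\theta|\big]\le\kappa\,\bar\theta^{-1/2}\,W_iH_i\Big(\int_0^T\varepsilon^2ds\Big)^{1/2}.
\]
Insert these bounds in \eqref{score}, and note that $\int_0^1\bar\theta^{-1/2}d\theta=2\sqrt2\le2\kappa$.
\end{proof}

\begin{theorem}[Existence and uniqueness]\label{main}
Assume (H1) and (H2), and let $\xi\in\PW$.
\begin{itemize}
\item[(i)] If (H3) holds, there is a solution with $\|P(t)\|_W\le e^{2C_0t}\|\xi\|_W$ for all $t$.
\item[(ii)] If \eqref{test} holds, there is at most one solution.
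\end{itemize}
\end{theorem}

\begin{proof}
For a bounded Borel flow $\mu=(\mu_t)$ in $\PW$, let $P^\mu$ be the law with initial law $\xi$ and intensity $\lambda(t,x,\mu_t)$. Let $\mu,\nu$ be two flows bounded by $R$, and put $\delta(t)=\|\mu_t-\nu_t\|_W$. Apply Proposition \ref{key} with $\varepsilon=C_R\delta$ and sum against $\xi$. We obtain an integer $m\ge0$, the same for all such flows, for which
\begin{equation}\label{volterra}
\|P^\mu(t)-P^\nu(t)\|_W\le2^m\sum_i\xi(i)W_i\min\Big\{1,\ K_i\int_0^t\delta\,ds,\ H_i\Big(\int_0^t\delta^2ds\Big)^{1/2}\Big\}.
\end{equation}

(i) Put $\rho(t)=e^{2C_0t}\|\xi\|_W$. Let $\mathcal C$ be the set of continuous flows in $\PW$ with $\|\mu_t\|_W\le\rho(t)$ for all $t$. It is a nonempty closed convex subset of $C([0,T],\ell^1_W)$. For $\mu\in\mathcal C$, let $\Gamma(\mu)$ be the flow of $P^\mu$.

The function $y(t)=E^\mu[W(Z_t)]$ is bounded, by \eqref{cond}. Stopping at $\sigma_n$ and using (H3) and Fatou's lemma, we get
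\[
y(t)\le\|\xi\|_W+C_0\int_0^t(y+\rho)\,ds .
\]
Since $\rho(t)=\|\xi\|_W+2C_0\int_0^t\rho\,ds$, Gronwall's inequality gives $y\le\rho$. By this and Lemma \ref{compact}, $\Gamma$ maps $\mathcal C$ into a compact subset of $\mathcal C$. It is continuous by \eqref{volterra} and dominated convergence. Schauder's theorem gives a fixed point $\mu$, and $P^\mu$ is a solution.

(ii) Let $\mu,\nu$ be the flows of two solutions. These solutions are $P^\mu$ and $P^\nu$, so it is enough to show that $\delta\equiv0$. The function $\delta$ is continuous by Lemma \ref{compact}, it vanishes at $0$, and it equals the left side of \eqref{volterra}.

Suppose that $\delta\not\equiv0$. For all $k$ beyond some $k_0\ge0$, there is a first time $t_k$ at which $\delta=2^{-k}$. These times decrease to a limit $t_\infty$, and $\delta=0$ on $[0,t_\infty]$. Put
\[
\vartheta_k=\sum_{l\ge k}2^{k-l}(t_l-t_{l+1}),\qquad\text{so that}\qquad\sum_{k\ge k_0}\vartheta_k\le2T .
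\]
Since $\delta\le2^{-l}$ on $[t_{l+1},t_l]$, we have
\[
\int_0^{t_k}\delta\,ds\le2^{-k}\vartheta_k,\qquad\int_0^{t_k}\delta^2ds\le4^{-k}\vartheta_k .
\]
Take $t=t_k$ in \eqref{volterra}, multiply by $2^k$ and use \eqref{scaling}. The result is
\[
1\le2^m\Phi(2^k,\vartheta_k)\le\Phi(2^{k+m},4^m\vartheta_k).
\]
Thus $\tau_{k+m}\le4^m\vartheta_k$ for all $k\ge k_0$. This contradicts \eqref{test}.
\end{proof}

\begin{remark}
Suppose that a matrix $(\lambda_{ij})$ satisfies assumptions (A1), (A3) and (A5) of \cite{CDT19}, and put $\lambda_j=\lambda_{w(t^-)j}$ for $j\neq w(t^-)$. Take $V(i)=1+i$ and $q=2$, and let $Z$ be the running maximum. Apply (A3) at the Dirac mass at $0$, and use (A5) together with the boundedness of the total variation distance. This gives, uniformly in $\mu$,
\begin{equation}\label{linear}
\sum_j|j-w(t^-)|^p\lambda_j\le CZ_{t^-}^p,\qquad p=1,2 .
\end{equation}
Since $0\le Z_t^j-Z_{t^-}\le|j-w(t^-)|$, (H1) follows. With $W=K=1$ and $H\equiv\infty$, (H2) follows from (A5), (H3) is trivial, and $\tau_k=1$. So there is exactly one solution for every initial law. The lower bound (A2), the growth condition (A6) and the moment conditions (A4) and (A7) of \cite{CDT19} are not needed.
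\end{remark}

\begin{corollary}\label{threehalves}
Let $V(i)=1+i$ and $W(y)=y$, and let $Z$ be the running maximum. Suppose that $\lambda_j(t,w,\mu)=a_j(t,w)F_j(t,w,\mu)$, where the intensity $(a_j)$ satisfies \eqref{linear} and the predictable factors $F_j$ satisfy
\[
C^{-1}\le F_j\le C,\qquad|F_j(t,w,\mu)-F_j(t,w,\nu)|\le C\|\mu-\nu\|_W .
\]
Then a solution exists if $\sum_ii\,\xi(i)<\infty$, and it is unique if $\sum_ii^{3/2}\xi(i)<\infty$.
\end{corollary}

\begin{proof}
Take $q=2$. Conditions (H1) and (H3) follow from \eqref{linear}, as does the bound $\sum_j(1+Z^j_t/Z_{t^-})a_j\le CZ_{t^-}$. Hence \eqref{lip1} holds with $K(y)=y$. The sum in \eqref{lip2} is at most $C\|\mu-\nu\|_W^2\sum_ja_j$, so \eqref{lip2} holds with $H(y)=\sqrt y$. Apply Theorem \ref{main} and Remark \ref{rem}(1).
\end{proof}

\section{Sharpness of the uniqueness criterion}

In both constructions below, the law acts through one scalar function $z:[0,\infty)\to[0,1]$, and fixed points of a map $z\mapsto\Psi(z)$ give solutions. We construct the processes on $[0,\infty)$ and then restrict them to $[0,T]$.

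\begin{lemma}\label{monotone}
Let $\Psi$ map the Borel functions $[0,\infty)\to[0,1]$ into themselves. Suppose that $\Psi$ preserves order and pointwise limits of increasing sequences. If $\Psi(z_0)\ge z_0$, then $\Psi$ has a fixed point $z\ge z_0$.
\end{lemma}

\begin{proof}
The iterates $\Psi^n(z_0)$ increase, and their limit is a fixed point.
\end{proof}

\subsection{Necessity for every initial law}

\begin{theorem}[Necessity of the criterion]\label{converse}
Let $W,K,H$ be as in Section 3. Assume one of the following:
\begin{itemize}
\item[(a)] $V(i)=1+\lfloor i/4\rfloor$;
\item[(b)] $V(i)=1+i$ and $K(y)+K(y)^2/H(y)^2\le Cy$.
\end{itemize}
Let $\xi\in\PW$. Then uniqueness holds for all intensities satisfying (H1)--(H3) if and only if \eqref{test} holds. If \eqref{test} fails, there is a counterexample whose jumps have size at most $2$ and whose nonzero intensities are at least $1$.
\end{theorem}

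\begin{proof}
By Theorem \ref{main}, it remains to construct two solutions when $\sum_k\tau_k<\infty$. The process will carry two bits. The first detects a perturbation of the law, and the second makes the result visible in the marginal law.

\emph{Step 1: the intensities.}
Write $i=4n+2d+s$ with $d,s\in\{0,1\}$. Let $B_n=\{4n,\dots,4n+3\}$ and $v_n=4V(4n)$. Then $V(i)\le v_n\le4V(i)$ for $i\in B_n$. Put
\[
c_n=\xi(B_n)W(v_n),\qquad\bar c=\sum_nc_n<\infty,
\]
\[
r_n=\max\{1,K(v_n)^2/H(v_n)^2\},\qquad D_n=r_n+2\bar c\,K(v_n).
\]
Define $t_k=2\sum_{l\ge k}\tau_l$, which decreases to $0$, and the intervals
\[
J_k=(t_{k+1},\,t_{k+1}+\tau_k]\quad(k\ge0),\qquad
J_k'=(t_{k+1}+\tau_k,\,t_k+\tau_{k-1}]\quad(k\ge1).
\]
The intervals $J_k'$ are disjoint, and $J'_k$ begins where $J_k$ ends. Since $t_k=t_{k+1}+2\tau_k$,
\begin{equation}\label{window}
[t-\tau_k,t]\subset J'_k\qquad\text{for }t\in J_{k-1}.
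\end{equation}

Suppose that $w(t^-)\in B_n$. Set $b(t,w)=1$ if, for some $k\ge1$, we have $t\in J_k'$ and $w$ makes more than $\lfloor r_n\tau_k\rfloor$ jumps of size $2$ during $J_k$. Otherwise set $b(t,w)=0$. The process $b$ is predictable. For a Borel function $z:[0,\infty)\to[0,1]$, let $Q^z$ be the law of the process with initial law $\xi$ and the following transitions inside each block $B_n$:
\begin{equation}\label{rates}
\begin{array}{ll}
d\to1-d&\text{at rate }r_n+K(v_n)z(t),\\
s:0\to1&\text{at rate }D_n(2+b(t,w)),\\
s:1\to0&\text{at rate }D_n(2-b(t,w)).
\end{array}
\end{equation}
Put
\[
G(\mu)=\sum_nW(v_n)\,\mu(\{4n+1,4n+3\}),\qquad
\zeta(t,\mu)=\min\big\{1,\ 20e^6\big(G(\mu)-G(Q^0(t))\big)^+\big\}.
\]
The mean-field intensities are given by \eqref{rates} with $\zeta(t,\mu)$ in place of $z(t)$.

We check the assumptions. We have $|\zeta(t,\mu)-\zeta(t,\nu)|\le C\|\mu-\nu\|_W$, and only the first rate in \eqref{rates} depends on $\mu$. That rate is at least $r_n$, and $K(v_n)^2/r_n\le H(v_n)^2$. Since $v_n\le4Z_{t^-}$, and $Z_t^j\le4Z_{t^-}$ for the permitted jumps, (H2) follows. The rates are bounded on each block. In case (a) the permitted jumps do not change $Z$, so (H1) and (H3) hold. In case (b) the total rate is at most $CZ_{t^-}$, and a jump increases $Z$ by at most $2$. Then (H1) and (H3) follow from $(y+2)^q-y^q\le Cy^{q-1}$ and $W(y+2)-W(y)\le CW(y)/y$.

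\emph{Step 2: the fixed point map.}
Put $\Psi(z)(t)=\zeta(t,Q^z(t))$. If $\Psi(z)=z$, then $Q^z$ is a solution; its norm is bounded because the process stays in its initial block. Clearly $\Psi(0)=0$.

Condition $Q^z$ on a block $B_n$ with $\xi(B_n)>0$. The changes of $d$ then form a Poisson process with rate $r_n+K(v_n)z(t)$. Let $\beta_n^z(t)$ be the conditional mean of $b(t,x)$. It vanishes outside $\bigcup_kJ'_k$, and
\[
\beta^z_n(t)=\mathbb P\Big(\mathrm{Poisson}\Big(r_n\tau_k+K(v_n)\int_{J_k}z\Big)>\lfloor r_n\tau_k\rfloor\Big),\qquad t\in J'_k .
\]
By \eqref{rates}, the conditional probability $p(t)$ that $s=1$ satisfies $p'=D_n(2+\beta_n^z-4p)$ almost everywhere. Therefore
\begin{equation}\label{filter}
G(Q^z(t))-G(Q^0(t))=\sum_nc_n\int_0^tD_ne^{-4D_n(t-r)}\big(\beta_n^z(r)-\beta_n^0(r)\big)\,dr .
\end{equation}
The integrands are nonnegative and increase with $z$. It follows that $\Psi$ preserves order and increasing limits.

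\emph{Step 3: a Poisson estimate.}
For $\Lambda>0$, $\Delta\ge0$ and $m=\lfloor\Lambda\rfloor$, we claim that
\begin{equation}\label{poisson}
\mathbb P(\mathrm{Poisson}(\Lambda+\Delta)>m)-\mathbb P(\mathrm{Poisson}(\Lambda)>m)\ge e^{-6}\min\Big\{1,\frac{\Delta}{1\vee\sqrt\Lambda}\Big\}.
\end{equation}
The left side equals $\int_\Lambda^{\Lambda+\Delta}e^{-y}y^m/m!\,dy$. If $\Lambda<1$, the integrand is at least $e^{-2}$ on $[\Lambda,\Lambda+1]$. If $\Lambda\ge1$ and $y\in[\Lambda,\Lambda+\sqrt\Lambda]$, then $0\le y-m\le3\sqrt m$. Using $m!\le e\,m^{m+1/2}e^{-m}$ and $\log(1+h)\ge h-h^2/2$ for $h\ge0$, we get
\[
\frac{e^{-y}y^m}{m!}\ge\frac1{e\sqrt m}\exp\Big(-\frac{(y-m)^2}{2m}\Big)\ge\frac{e^{-6}}{\sqrt\Lambda}.
\]
This proves \eqref{poisson}.

\emph{Step 4: a nonzero subsolution.}
Let $z_0=\sum_{k\ge0}2^{-k}\one_{J_k}$. Fix $k\ge1$ and put
\[
g_n=\min\{1,\ 2^{-k}\tau_kK(v_n),\ 2^{-k}\sqrt{\tau_k}\,H(v_n)\}.
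\]
Since $\tau_k\le1$, we have $1\vee\sqrt{r_n\tau_k}=1\vee(\sqrt{\tau_k}K(v_n)/H(v_n))$. Hence \eqref{poisson} gives $\beta_n^{z_0}-\beta_n^0\ge e^{-6}g_n$ on $J'_k$. By the definition of $\tau_k$,
\[
\sum_nc_ng_n\ge2^{-k}\Phi(2^k,\tau_k)\ge2^{-k}.
\]
If $D_n\tau_k<1$, then $g_n\le2^{-k}/(2\bar c)$. These indices contribute at most $2^{-k-1}$ to the last sum. For $t\in J_{k-1}$, \eqref{window} and \eqref{filter} now give
\[
G(Q^{z_0}(t))-G(Q^0(t))\ge\frac{1-e^{-4}}4\,e^{-6}\sum_{n:\,D_n\tau_k\ge1}c_ng_n\ge\frac{e^{-6}}{10}\,2^{-k}.
\]
Thus $\Psi(z_0)\ge2^{-(k-1)}$ on $J_{k-1}$ for every $k\ge1$, that is, $\Psi(z_0)\ge z_0$.

Lemma \ref{monotone} gives a fixed point $z\ge z_0$. The solutions $Q^z$ and $Q^0$ have different marginals on each $J_k$, and $J_k\subset[0,T]$ for large $k$.
\end{proof}

\begin{remark}
Take $Z_t=V(x(t))$, $K(y)=y^b$ and $H(y)=y^{b-e/2}$ with $0\le e\le2b$. Then all the nonzero rates in \eqref{rates} are at least $Z_{t^-}^e$. So, under (a) or (b), the criterion is also exact for the smaller class described in Remark \ref{rem}(2). For $e=0$ the numbers $\tau_k$ are the same as for $H\equiv\infty$. A constant lower bound on the intensities, of the kind assumed in \cite{CDT19}, therefore does not enlarge the set of initial laws that guarantee uniqueness.
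\end{remark}

\subsection{A birth and death chain interacting through its mean}
The preceding construction uses memory and time-dependent coefficients. Neither is needed to show that the order $3/2$ is optimal. Write $m(\mu)=\sum_ii\mu(i)$.

\begin{theorem}\label{bd}
There are numbers $0\le\alpha_i,\beta_i\le2i$ and a law $\xi$, with finite moments of every order less than $3/2$, with the following property. The chain with birth rates $\alpha_i(1+m(\mu)\wedge1)$ and death rates $\beta_i$ has two solutions with initial law $\xi$ on every interval $[0,T]$.
\end{theorem}

These intensities satisfy the assumptions of Corollary \ref{threehalves}. Both solutions have mean less than $1$, so they are also solutions for the birth rates $\alpha_i(1+m(\mu))$.

\begin{proof}
\emph{Step 1: the chain.}
For $k\ge12$ put
\[
\ell_k=2^{k^2},\qquad s_k=2^{-8k},\qquad n_k=\ell_k^2/s_k,\qquad\xi(n_k)=2^{-3k^2+3k},
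\]
and give the remaining mass to $0$. Since $\xi(n_k)n_k^\gamma=2^{(2\gamma-3)k^2+(8\gamma+3)k}$, all moments of order $\gamma<3/2$ are finite, and $m_0:=m(\xi)<1/2$. The intervals $[n_k/2,3n_k/2]$ are disjoint. Set
\[
\alpha_{n_k+y}=\frac{n_k}{1+m_0}\quad(-\ell_k<y<n_k/2),\qquad
\beta_{n_k+y}=n_k\quad(-n_k/2<y<\ell_k),
\]
and let all other coefficients be zero.

For a Borel function $z:[0,\infty)\to[0,1]$, consider the chain with birth rates $\alpha_i(1+m_0)(1+z(t))$ and death rates $\beta_i$. Write $n_k+Y_k^z$ for this chain started from $n_k$. Then $|Y_k^z|\le n_k/2$, and $E[Y_k^0(t)]=0$ by symmetry. Put
\[
\Psi(z)(t)=\frac1{1+m_0}\sum_k\xi(n_k)E[Y_k^z(t)].
\]
Started from $\xi$, the chain has mean $m_t\le3m_0/2<1$, and $1+m_t=(1+m_0)(1+\Psi(z)(t))$. So each fixed point of $\Psi$ gives a solution, and $\Psi(0)=0$.

For fixed $k$, we couple the processes $Y_k^z$. Take Poisson processes $N^+,N^-$ of rate $n_k$ and a Poisson point process of intensity $n_k$ on $[0,\infty)\times[0,1]$, all independent. Let $N^z$ count the points strictly below the graph of $z$. The process $Y^z_k$ moves up at the jumps of $N^++N^z$ and down at the jumps of $N^-$, whenever the corresponding rate is nonzero. The steps have size one and the clocks do not ring together, so $z\le z'$ implies $Y_k^z\le Y_k^{z'}$. If $z_l\uparrow z$, then on any bounded time interval $N^{z_l}=N^z$ for large $l$. Thus $\Psi$ takes values in $[0,1]$ and preserves order and increasing limits.

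\emph{Step 2: amplification.}
We claim that
\begin{equation}\label{amplify}
n_k\int_0^{s_k/16}z\,dt\ge4\ell_k\quad\Longrightarrow\quad E[Y^z_k(t)]\ge\ell_k^2/16\quad\text{for all }t\ge5s_k .
\end{equation}
Drop the index $k$. Let $X=N^+-N^-$, and let $\vartheta$ be its exit time from $(-\ell,\ell)$. Both $X_t$ and $X_t^2-2nt$ are martingales, and $ns=\ell^2$. Hence $E[\vartheta]=s/2$, and the Markov and Kolmogorov inequalities give
\[
\mathbb P(\vartheta>4s)\le\tfrac18,\qquad\mathbb P(\vartheta\le s/16)\le\tfrac18 .
\]
Chebyshev's inequality gives $\mathbb P(N^z(s/16)<2\ell)\le1/\ell\le1/16$. By the symmetry of $X$, the event
\[
A=\{s/16<\vartheta\le4s,\ X_\vartheta=-\ell,\ N^z(s/16)\ge2\ell\}
\]
has probability at least $\frac7{16}-\frac18-\frac1{16}=\frac14$.

On $A$, the walk $X+N^z$ stays above $-\ell$ on $[0,s/16]$ and ends above $\ell$. The process $Y^z$ follows this walk until it leaves $(-\ell,\ell)$. So $Y^z$ reaches $\ell$, and it never decreases afterwards. On the same event $Y^0$ reaches $-\ell$ by time $4s$. From then on it only moves down, at each jump of $N^-$, until it reaches $-n/2$.

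Independently of $A$, and with probability at least $1-4/\ell^2\ge1/2$, the process $N^-$ has at least $\ell^2/2$ jumps in $(4s,5s]$. Since $\ell^2\le n$, it follows that $Y^z(t)-Y^0(t)\ge\ell^2/2$ for all $t\ge5s$ with probability at least $1/8$. As $Y^z\ge Y^0$ and $E[Y^0(t)]=0$, this proves \eqref{amplify}.

\emph{Step 3: a nonzero subsolution.}
Put $\delta_k=\xi(n_k)\ell_k^2/32=2^{-k^2+3k-5}$ and
\[
z_0(t)=\sup\{\delta_k:5s_k\le t\},\qquad z_0(0)=0 .
\]
Since $5s_{k+1}\le s_k/32$,
\[
n_k\int_0^{s_k/16}z_0\,dt\ge\frac{\ell_k^2\delta_{k+1}}{32}=2^{k-8}\ell_k\ge4\ell_k .
\]
By \eqref{amplify} and $1+m_0\le2$, we get $\Psi(z_0)(t)\ge\delta_k$ for $t\ge5s_k$. Hence $\Psi(z_0)\ge z_0$. Lemma \ref{monotone} gives a solution whose mean exceeds $m_0$ at all positive times. The solution given by $z=0$ has constant mean $m_0$.
\end{proof}

\section{Optimal control of jump processes of mean-field type}

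Let $U$ be a compact metric space and $\U$ the set of predictable $U$-valued processes. Let $\xi\in\PW$ satisfy \eqref{test}. We assume the following.
\begin{itemize}
\item[(U1)] The intensities $\lambda_j(t,w,\mu,u)$ are continuous in $u$ and satisfy (H1)--(H3) with constants independent of $u$.
\item[(U2)] The function $f(t,w,\mu,u)$ is bounded, predictable in $(t,w)$ and continuous in $(\mu,u)\in\PW\times U$. The function $h(w,\mu)$ is bounded, measurable in $w$ and continuous in $\mu$.
\item[(U3)] (Roxin's condition.) For all $(t,w,\mu)$, the following subset of $\R^I\times\R$ is convex:
\[
\mathcal K(t,w,\mu)=\{(\lambda(t,w,\mu,u),y):u\in U,\ f(t,w,\mu,u)\le y\le\|f\|_\infty\}.
\]
\end{itemize}
For $u\in\U$, Theorem \ref{main} gives a unique solution $P^u$ for the intensities $\lambda(t,w,\mu,u(t,w))$. Its cost is
\[
J(u)=E^u\Big[\int_0^Tf(t,x,P^u(t),u(t))\,dt+h(x,P^u(T))\Big].
\]
The next proof follows the weak compactness method of Bene\v s \cite{Ben71}. For controlled McKean--Vlasov diffusions, compare \cite{Lac17}.

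\begin{theorem}[Existence of an optimal control]
Let $\xi\in\PW$ satisfy \eqref{test}, and assume (U1)--(U3). Then $J$ attains its minimum on $\U$.
\end{theorem}

\begin{proof}
Let $(u^m)$ be a minimizing sequence. Write $P^m$ for the laws, $\mu^m$ for their flows and $L^m$ for their $\mm$-densities. Let $\lambda^m$ and $f^m$ be the coefficients evaluated at $(t,x,\mu^m_t,u^m(t))$. By Theorem \ref{main}(i), the $\lambda^m$ are regular with common constants. By Lemma \ref{compact}, we may assume that $\mu^m\to\mu$ in $C([0,T],\ell^1_W)$.

\emph{Step 1: the limit law.}
On $\{\sigma_n>T\}$ we have $L^m\le\Lambda_n^{N(T)}$. This bound is $\mm$-integrable on that set, because $\{V\le n\}$ is finite and the $k$ ordered jump times range over a set of volume $T^k/k!$. Moreover, $\sup_mP^m(\sigma_n\le T)\to0$ by \eqref{exit}. By the Dunford--Pettis theorem, a subsequence of $(L^m)$ converges weakly in $L^1(\mm)$ to the density $L$ of a law $P$. The flow of $P$ is $\mu$. The same two bounds show that
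\begin{equation}\label{star}
E^m[g^m]\to E[g]\quad\text{if $g^m\to g$ pointwise and boundedly on $\Omega$.}
\end{equation}

\emph{Step 2: its intensity.}
The functions $L^mf^m$ and $L^m\lambda_j^m\one_{\{t\le\sigma_n\}}$ are bounded by constant multiples of $L^m$. Along a diagonal subsequence they all converge weakly in $L^1(dt\otimes\mm)$, and the limits are bounded by the same multiples of $L$. The Radon--Nikodym theorem on the predictable $\sigma$-field gives predictable processes $f^*$ and $\lambda_j^*$ such that
\begin{equation}\label{weak}
E^m\int_0^T\varphi f^m\,dt\to E\int_0^T\varphi f^*dt,\qquad
E^m\int_0^{T\wedge\sigma_n}\varphi\lambda_j^m\,dt\to E\int_0^{T\wedge\sigma_n}\varphi\lambda^*_j\,dt
\end{equation}
for all $j,n$ and all bounded predictable $\varphi\ge0$.

Under each $P^m$, the variable $N(T\wedge\sigma_n)$ is stochastically dominated by a Poisson variable with mean $\Lambda_nT$. Truncation and \eqref{star} therefore give
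\[
E^m\int_0^{T\wedge\sigma_n}\varphi\,dN_j\to E\int_0^{T\wedge\sigma_n}\varphi\,dN_j .
\]
Compare this with \eqref{weak} and let $n\to\infty$. We find that $\lambda_j^*\,dt$ is the compensator of $N_j$ under $P$.

\emph{Step 3: selection of a control.}
Let $\ell$ be a linear form on $\R^I\times\R$ with finitely many nonzero coefficients, all rational. Let $M_\ell(t,w,\nu)$ be its maximum over $\mathcal K(t,w,\nu)$. This function is predictable. It is continuous in $\nu$, because $U$ is compact and $f$ and each $\lambda_j$ are jointly continuous in $(\nu,u)$. It is bounded on $\{0<t\le\sigma_n\}$ for $\nu$ in a bounded set.

We have $\ell(\lambda^m,f^m)\le M_\ell(t,x,\mu^m_t)$. Integrate against $\varphi\one_{\{t\le\sigma_n\}}$ and pass to the limit using \eqref{star} and \eqref{weak}. This gives
\[
\ell(\lambda^*,f^*)\le M_\ell(t,x,\mu_t),\qquad dt\otimes P\text{-a.e.}
\]
The set $\mathcal K(t,x,\mu_t)$ is convex, and compact in the product topology. It is therefore the intersection of these countably many half-spaces, so it contains $(\lambda^*,f^*)$ almost everywhere.

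Consider the function
\[
u\mapsto\sum_j2^{-j}\min\{1,|\lambda_j(t,w,\mu_t,u)-\lambda_j^*(t,w)|\}+\big(f(t,w,\mu_t,u)-f^*(t,w)\big)^+ .
\]
It is continuous on the compact space $U$ and predictable in $(t,w)$, so it has a predictable minimizer $u^*$ \cite[Theorem 18.19]{AB06}. Its minimum is zero almost everywhere. Thus $P$ has intensity $\lambda(t,x,P(t),u^*(t))$, and $P=P^{u^*}$ by uniqueness. Finally, \eqref{star} and \eqref{weak} give
\[
J(u^*)\le E\Big[\int_0^Tf^*dt+h(x,\mu_T)\Big]=\lim_mJ(u^m)=\inf_{u\in\U}J(u).\qedhere
\]
\end{proof}

\end{document}
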